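# Sharp kernel thresholds for non-contrastive SSL with closed-form predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form predictors are known to regularize the variance of self-supervised representations when the neural tangent kernel (NTK) is the identity. We determine how much kernel anisotropy this mechanism survives. We study gradient flow without weight decay or a moving-average target, with the predictor set to the power $\alpha\in(0,1]$ of the correlation matrix. For the Euclidean loss there is an explicit threshold $\kappa_\alpha$ on the NTK condition number, independent of the data, dimension and architecture. It equals $17+12\sqrt2\approx33.97$ for DirectCopy and about $79.56$ for DirectPred. If the condition number stays uniformly below it, every trajectory converges and the optimal representations are stable. At the threshold there are periodic trajectories. Arbitrarily little above it, a specially constructed encoder falls from near the optimum to a rank that does not grow with the dimension. Euclidean IsoLoss is stable at every condition number. In contrast, without augmentation, both cosine losses can fail to equalize eigenvalues at every condition number above one. We also give Gaussian data on which DirectCopy, in a balanced two-layer linear network, almost never converges to a full-rank solution.

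## 1 Introduction

Non-contrastive self-supervised learning (SSL) methods such as BYOL and SimSiam [1, 2] use a predictor and a stop-gradient to avoid collapse. Tian et al. [3] and Wang et al. [4] replaced the trained predictor by a power of the correlation matrix of the representations. The exponent $1/2$ gives DirectPred and the exponent $1$ gives DirectCopy. Halvagal, Laborieux and Zenke [5] showed that such predictors implicitly regularize the variance of each eigenmode, under both the Euclidean and the cosine loss. They also introduced IsoLoss, which removes the eigenvalue-dependent learning rates.

The theorems of [5] concern the identity NTK. For other networks, the authors note that a positive semidefinite kernel keeps the true update in the half-space around the idealized one. They argue that qualitative conclusions, including those about collapse, therefore carry over. This reasoning is natural for gradient flows, but stop-gradient updates are generally not gradients [6]. It is thus unclear for which kernels the conclusions hold.

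Two earlier results are closest to ours. Arbel, Terver and Ponce [7] proved convergence for a ridge-regression predictor by finding a potential whose gradient is aligned with the update. Their flow is in function space, which again corresponds to the identity kernel. For temporal-difference learning, Brandfonbrener and Bruna [8] proved convergence when the NTK condition number is below a problem-dependent quantity. Their divergent examples, which extend the spiral of Tsitsiklis and Van Roy [9], have singular kernels. We use both strategies, and obtain universal upper and lower bounds that coincide. Our contributions are the following:

- For $0<\alpha\le1$, the Euclidean update is everywhere within an explicit angle of a true gradient. This gives convergence whenever the NTK condition number stays uniformly below $\kappa_\alpha$.
- The constant $\kappa_\alpha$ is optimal. Convergence can fail at $\kappa_\alpha$, and dimensional collapse from near the optimum can occur at any larger value.
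- We find the exact stability margin around kernels of infinite-width form.
- Failures also occur in ordinary linear networks: with two layers for Euclidean DirectCopy, and with one layer and identical views for both cosine losses.

## 2 Kernel analysis of the learning dynamics

We first write the dynamics for a general kernel. We then construct a potential, derive the threshold from it, and show that the threshold cannot be raised. All proofs are in the appendices.

### 2.1 Background and problem setup

Let $x^{(1)},x^{(2)}$ be two views that are i.i.d. given the data point. Let $z=f(x;\theta)\in\mathbb R^M$ be an encoder that is smooth in $\theta$. We assume that its output coordinates lie in a fixed function space of finite dimension $N\ge M$. Finite dimensionality holds for any encoder on finitely many views, and for any encoder that is linear in $x$. Choose a basis $\psi$ of this space that is orthonormal under the view distribution, and write

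$$z=Z(\theta)\psi(x),\qquad C=\mathbb E[zz^\top]=ZZ^\top,\qquad Q=Z^\top Z,\qquad A=\mathbb E\big[\psi(x^{(1)})\psi(x^{(2)})^\top\big].$$

Then $0\preceq A\preceq I$. We denote the eigenvalues of $A$ by $a_1\ge\dots\ge a_N$ and assume $a_M>0$. Every such $A$ occurs in a *Gaussian model*, with data $\mathcal N(0,A)$, additive augmentation noise $\mathcal N(0,I-A)$, and $\psi(x)=x$. Matrices carry the Frobenius inner product.

**Losses.** The predictor is $P=C^\alpha$ with $0<\alpha\le1$, and it receives no gradient. We put $p=1+\alpha$ and $\beta=1+2\alpha$. With SG denoting the stop-gradient, the Euclidean loss and its IsoLoss [5] are

$$\mathcal L^{\rm euc}=\tfrac12\mathbb E|Pz^{(1)}-\mathrm{SG}(z^{(2)})|^2,\qquad \mathcal L^{\rm euc}_{\rm iso}=\tfrac12\mathbb E|z^{(1)}-\mathrm{SG}(z^{(2)}+z^{(1)}-Pz^{(1)})|^2 .$$

Their representational gradients are

$$G=P(PZ-ZA)=ZQ^\alpha(Q^\alpha-A),\qquad G_{\rm iso}=PZ-ZA=Z(Q^\alpha-A).$$

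Note that $G(RZ)=RG(Z)$ for orthogonal $R$.

**Neural tangent kernel.** Let $\mathcal J=\partial Z/\partial\theta$. Gradient flow on $\theta$ gives

$$\dot Z=-\Theta_t\,G(Z),\qquad \Theta_t=\mathcal J\mathcal J^\top. \tag{1}$$

The NTK [10] $\Theta_t$ acts on $M\times N$ matrices, and we write $\operatorname{cond}\Theta_t$ for its condition number. Given $\kappa\ge1$, we always put $\rho=(\kappa-1)/(\kappa+1)$.

**Optimal representations.** Let $\mathcal O$ be the set of $Z$ with $Q^\alpha=\sum_{i\le M}a_iv_iv_i^\top$, where the $v_i$ are orthonormal and $Av_i=a_iv_i$. These full-rank equilibria encode the $M$ features that are most invariant to augmentation. We call $\mathcal O$ *uniformly stable* for a class of kernels if every $\varepsilon>0$ admits a $\delta>0$ with the following property: a trajectory that starts within $\delta$ of $\mathcal O$, and whose kernel stays in the class, remains within $\varepsilon$ of $\mathcal O$.

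### 2.2 Variance regularization survives up to a universal condition number

Define

$$U=\frac1{2p}\operatorname{tr}Q^p-\frac12\operatorname{tr}(QA),\qquad V=\frac p{2\beta}\operatorname{tr}Q^\beta-\frac12\operatorname{tr}(Q^pA).$$

We have $G_{\rm iso}=\nabla U$, so Euclidean IsoLoss is a true gradient flow. For $\alpha=1$, $U$ is a multiple of the spectral contrastive loss [11], and a gradient of this form appears in [12]. Our main observation is that $G$ is never far in angle from $\nabla V$. Define $\varphi_\alpha\in(0,\pi/2)$ and $\kappa_\alpha$ by

$$\tan\varphi_\alpha=\max_{\tau>0}\frac{\sinh\alpha\tau}{\cosh p\tau},\qquad \kappa_\alpha=\frac{1+\cos\varphi_\alpha}{1-\cos\varphi_\alpha}. \tag{2}$$

**Lemma 1** (Universal angle bound). *There is a constant $c>0$, depending only on $\alpha$, such that for all $M,N,A$ and $Z$,*

$$\|G-c\nabla V\|\le c\sin\varphi_\alpha\,\|\nabla V\|.$$

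*In particular, $G$ and $\nabla V$ have the same zeros, and $\langle G,\nabla V\rangle\ge\cos\varphi_\alpha\|G\|\|\nabla V\|$.*

**Theorem 1** (Convergence below the threshold). *Let $\kappa<\kappa_\alpha$. Consider solutions of (1) on $[0,\infty)$ with continuous positive definite kernels satisfying $\operatorname{cond}\Theta_t\le\kappa$.*

1. *$V$ is nonincreasing, $Z(t)$ converges, and $\mathcal O$ is uniformly stable.*
2. *If also $\int_0^\infty\lambda_{\min}(\Theta_t)\,dt=\infty$, the limit is an equilibrium. It lies in $\mathcal O$ when $Z(0)$ is close enough to $\mathcal O$, and every equilibrium outside $\mathcal O$ is unstable.*

*For $\mathcal L^{\rm euc}_{\rm iso}$ the same statements hold for every finite $\kappa$, with $U$ in place of $V$.*

The kernel may change during training, so no lazy-training assumption is involved.

For $\alpha=1$, the maximum in (2) is attained at $\sinh\tau=1/\sqrt2$. For $\alpha=1/2$, the squared ratio is $(y-2)/((y-1)^2(y+2))$ with $y=2\cosh\tau$, which is largest at $y=1+\sqrt3$. Hence

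$$\sin\varphi_1=\tfrac13,\quad\kappa_1=17+12\sqrt2,\qquad\qquad \cos^2\varphi_{1/2}=\tfrac{9-3\sqrt3}4,\quad\kappa_{1/2}\approx79.56 .$$

### 2.3 Oscillation and collapse set in at the threshold

**Theorem 2** (Optimality for constant kernels). *Let $M=N=2$. Each of the following occurs under $\mathcal L^{\rm euc}$, for some Gaussian model and some encoder that is linear in both $x$ and $\theta$.*

1. *$\operatorname{cond}\Theta=\kappa_\alpha$, and (1) has a nonconstant periodic solution.*
2. *$\operatorname{cond}\Theta$ is any prescribed $\kappa>\kappa_\alpha$, and $\mathcal O$ is not Lyapunov stable.*

The periodic solution rotates the output space rigidly. This becomes possible once the kernel can turn $G$ into an infinitesimal rotation. Above the threshold there is angle to spare, and a slow drift in any direction can be added to the rotation. The drift can remove almost all of the learned features.

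**Theorem 3** (Collapse above the threshold). *For every $\kappa>\kappa_\alpha$ there is an integer $r=r(\alpha,\kappa)$ with the following property. For every even $M>r$ there is a Gaussian model with $N=M$ such that, for every $\varepsilon>0$, some smooth encoder $z=Z(\theta)x$ trained with $\mathcal L^{\rm euc}$ has a nonempty open set of initial parameters from which*

1. *$Z(0)$ is within $\varepsilon$ of $\mathcal O$,*
2. *$\operatorname{cond}\Theta_t<\kappa$ for all $t\ge0$, and*
3. *all but $r$ eigenvalues of $C$ tend to zero.*

Below $\kappa_\alpha$, no encoder can lead a trajectory away from the optimum. Just above it, some encoders lose a fraction $1-r/M$ of their modes, although every update satisfies the half-space condition of [5].

### 2.4 The stability margin around infinite-width kernels

Practical kernels can be poorly conditioned, but they have additional structure. For infinitely wide fully connected networks, the kernel treats all outputs alike [10], so that $\Theta X=XK$ for an $N\times N$ matrix $K$. We say that $\Theta$ is *within a factor $\kappa$ of infinite-width form* if some $K\succ0$, of any condition number, satisfies

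$$\operatorname{tr}(XKX^\top)\le\langle X,\Theta X\rangle\le\kappa\operatorname{tr}(XKX^\top)\quad\text{for all }X. \tag{3}$$

**Theorem 4** (Exact margin). *Consider $\mathcal L^{\rm euc}$ and let $\chi=a_1/a_M$. If $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, then $\mathcal O$ is uniformly stable for kernels satisfying (3), where $K$ may depend on time. For any $\kappa,\chi\ge1$ with $(\sqrt\kappa-1)(\sqrt\chi-1)>2$, there are a Gaussian model with this $\chi$ and a constant kernel satisfying (3) for which $\mathcal O$ is not Lyapunov stable.*

The same expression governs the positivity of Jordan products [13], and our proof uses the associated operator-angle argument [14]. For large $\chi$, the tolerated relative deviation $\kappa-1$ is only about $4/\sqrt\chi$. For $\chi=1$ there is no restriction. The toy simulations of [5] use isotropic data and augmentations, so they have $\chi=1$ and cannot show this instability.

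## 3 Instability in standard networks

The encoders above were designed to attain the thresholds. We now turn to ordinary linear networks.

### 3.1 A second layer can destabilize every optimal representation

Consider $z=W_2W_1x$ with $3\times3$ layers. An initialization is *balanced* if $W_2^\top W_2=W_1W_1^\top$. "Almost every" refers to Lebesgue measure on the product $W=W_2W_1$.

**Theorem 5** (Two-layer DirectCopy). *Let $\alpha=1$. There are Gaussian data and additive Gaussian augmentations on $\mathbb R^3$ with the following properties. Under $\mathcal L^{\rm euc}$, for almost every balanced initialization, $\operatorname{dist}(Z(t),\mathcal O)$ does not tend to zero and $W(t)$ does not converge to an invertible matrix. Under $\mathcal L^{\rm euc}_{\rm iso}$, every balanced initialization close enough to $\mathcal O$ converges to a point of $\mathcal O$.*

### 3.2 The cosine losses have no universal margin

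When the two views coincide, the negative representational gradient of the cosine IsoLoss $\mathcal L^{\cos}_{\rm iso}$ of [5] is

$$\zeta(z)=\frac1{|Pz||z|}\Big(z-\frac{z^\top Pz}{|Pz|^2}Pz\Big).$$

That of the cosine loss $\mathcal L^{\cos}$ is $P\zeta(z)$. The identity-kernel analysis predicts that the eigenvalues of $C$ become equal under both.

**Theorem 6** (Equal eigenvalues can be a saddle). *For every $\kappa>1$ there is a three-point distribution on $\mathbb R^2$ with the following property. With identical views, the encoder $z=Wx\in\mathbb R^2$ has a constant kernel of condition number $\kappa$. Under either cosine loss, the ratio of the eigenvalues of $C$ tends to one only for a null set of initializations.*

**Table 1.** Worst-case tolerance to the NTK condition number.

| Loss | Threshold | What can happen above it |
|---|---|---|
| $\mathcal L^{\cos}$, $\mathcal L^{\cos}_{\rm iso}$ (identical views) | no margin above $1$ | Eigenvalues almost never equalize |
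| $\mathcal L^{\rm euc}$, $\alpha=1$ | $17+12\sqrt2\approx33.97$ | Collapse from near the optimum |
| $\mathcal L^{\rm euc}$, $\alpha=1/2$ | $\approx79.56$ | Collapse from near the optimum |
| $\mathcal L^{\rm euc}_{\rm iso}$ | $\infty$ | Not applicable |

## 4 Discussion

Positive definiteness of the NTK is not enough to transfer collapse avoidance from the identity kernel to general networks. For the Euclidean loss, stability of the optimum transfers up to the condition number $\kappa_\alpha$ and no further. Euclidean IsoLoss was designed to equalize learning rates, but it also removes this restriction. The cosine IsoLoss does not share that benefit.

Our results have several limitations. They concern gradient flow with an instantaneous closed-form predictor, and they omit weight decay and moving-average targets. Theorem 1 does not assert that almost every initialization reaches $\mathcal O$. The encoder of Theorem 3 is artificial, while Theorem 5 covers only $\alpha=1$ and uses badly conditioned data. Finally, the thresholds are worst-case bounds. We ran no experiments, and we do not claim that this mechanism explains the failed DirectPred runs reported in [5].

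## A Proofs of the stability results

### A.1 Proof of Lemma 1

**Reduction to two modes.** Choose orthonormal bases in which $Z_{ij}=\sigma_i\delta_{ij}$ with $\sigma_i\ge0$. Pad with zero rows, setting $\sigma_i=0$ for $i>M$. Let $E=Q^\alpha-A$, which is symmetric. Since $x\mapsto|x|^p$ is $C^1$, the Daleckii–Krein formula [15, Theorem V.3.3] shows that $V$ is $C^1$ and

$$G_{ij}=\sigma_i^\beta E_{ij},\qquad(\nabla V)_{ij}=\sigma_ih_{ij}E_{ij},\qquad h_{ij}=\frac{\sigma_i^{2p}-\sigma_j^{2p}}{\sigma_i^2-\sigma_j^2}.$$

Here $h_{ij}=p\sigma_i^{2\alpha}$ if $\sigma_i=\sigma_j$. Put $g=(\sigma_i^\beta,\sigma_j^\beta)$ and $m=h_{ij}(\sigma_i,\sigma_j)$. It suffices to find a single $c$ such that

$$|g-cm|^2\le c^2\sin^2\varphi_\alpha\,|m|^2\quad\text{for all }\sigma_i,\sigma_j\ge0. \tag{4}$$

Multiplying (4) by $E_{ij}^2/2$ and summing over all $i,j$ then gives the claimed bound.

Both vectors are homogeneous of degree $\beta$. By symmetry and continuity, we may take $(\sigma_i,\sigma_j)=(e^{\tau/2},e^{-\tau/2})$ with $\tau>0$. Then $h_{ij}=\sinh p\tau/\sinh\tau$. Set

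$$s=\frac1{\cosh\tau},\qquad k=\frac{\sinh\alpha\tau}{\sinh p\tau}.$$

Direct calculation gives

$$X:=\frac{\langle g,m\rangle}{|m|^2}=\frac{\tanh\tau}{\tanh p\tau}=1-sk,\qquad\frac{|\det(g,m)|}{|m|^2}=k\tanh\tau .$$

Therefore

$$Y:=\frac{|g|^2}{|m|^2}=2X-1+k^2,\qquad\tan\angle(g,m)=\frac{\sinh\alpha\tau}{\cosh p\tau}. \tag{5}$$

**The function $k(s)$ is increasing and concave.** If $\alpha=1$, then $k=s/2$. Assume now that $\alpha<1$, so that $p<2$.

Both $k$ and $s$ are analytic in $\tau^2$, and $ds/d(\tau^2)\ne0$ at $\tau=0$. Hence $k(s)$ is analytic on $(0,1]$, including the endpoint. Since $1/k=\cosh\tau+\sinh\tau\coth\alpha\tau\ge2\cosh\tau$, we have $0<k\le s/2$.

Differentiating $k=\cosh\tau-\sinh\tau\coth p\tau$ gives $\sinh\tau\,\frac{dk}{d\tau}=\alpha-\beta k\cosh\tau+pk^2$. With primes denoting $d/ds$, this reads

$$s(1-s^2)k'=\beta k-\alpha s-psk^2 .$$

Two further differentiations give

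$$s(1-s^2)k''=(2\alpha+3s^2-2psk)k'-(\alpha+pk^2), \tag{6}$$

$$s(1-s^2)k'''=(2\alpha-1+6s^2-2psk)k''+2k'(3s-2pk-psk'). \tag{7}$$

Consider a point where $s=1$ or $k''=0$. By (6),

$$0<k'=\frac{\alpha+pk^2}{2\alpha+3s^2-2psk}\le\frac{\alpha+s^2/2}{2\alpha+s^2}=\frac12 .$$

At such a point $2pk+psk'\le3ps/2<3s$, so the last term of (7) is positive.

At $s=1$ we have $pk=\alpha$, and the coefficient of $k''$ in (7) equals $5$. Thus $k''(1)<0$. At any zero of $k''$ in $(0,1)$, (7) gives $k'''>0$. This is impossible at the largest such zero, because $k''<0$ to its right. Hence $k''<0$ throughout, and $k'\ge k'(1)>0$.

**A tangent line gives the constant.** Since $k$ is increasing and concave with $k(0+)=0$, the derivative

$$\frac{d(sk)}{d(k^2)}=\frac12\Big(\frac1{k'}+\frac sk\Big)$$

is positive and nondecreasing. So $k^2$ is a concave function of $sk$. By (5), $Y$ is a concave function of $X$.

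Let $\tau_\alpha$ attain the maximum in (2), and let $(X_*,Y_*)$ be the corresponding values. The ratio $Y/X^2=1/\cos^2\angle(g,m)$ has an interior maximum there, so $dY/dX=2Y_*/X_*$ at that point. Put $c=Y_*/X_*$. Concavity gives $Y\le2cX-Y_*$ everywhere. Hence

$$\frac{|g-cm|^2}{|m|^2}=Y-2cX+c^2\le c^2-Y_*=c^2\Big(1-\frac{X_*^2}{Y_*}\Big)=c^2\sin^2\varphi_\alpha .$$

This is (4). The statement about zeros follows from $\sin\varphi_\alpha<1$. Finally, expanding the bound gives

$$2c\langle G,\nabla V\rangle\ge\|G\|^2+c^2\cos^2\varphi_\alpha\|\nabla V\|^2\ge2c\cos\varphi_\alpha\|G\|\|\nabla V\|.\qquad\square$$

### A.2 Proof of Theorem 1

**Equilibria.** We have $G=PG_{\rm iso}$, and the range of $G_{\rm iso}$ lies in that of $P$. So $G$, $\nabla V$ and $\nabla U$ all vanish exactly when $A$ agrees with $Q^\alpha$ on the range of $Q$. Equivalently, $Q^\alpha=\sum_{i\in S}a_iv_iv_i^\top$ for at most $M$ orthonormal eigenvectors $v_i$ of $A$. At such a point

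$$V=-\frac\alpha{2\beta}\sum_{i\in S}a_i^{\beta/\alpha},\qquad U=-\frac\alpha{2p}\sum_{i\in S}a_i^{p/\alpha}.$$

Both potentials therefore have finitely many critical values. Both are coercive, so their set of minimizers is $\mathcal O$.

No other equilibrium is a local minimum of either potential. If its rank is below $M$, choose a unit eigenvector $v\perp\operatorname{range}Q$ with positive eigenvalue and a unit vector $u\perp\operatorname{range}Z$. Adding $\eta uv^\top$ to $Z$ lowers both potentials for small $\eta>0$, because $\beta>p>1$. If its rank is $M$, some $v_i$ can be rotated toward an unused eigenvector with a larger eigenvalue. This again lowers both.

**Descent.** Write $\langle X,Y\rangle_K=\operatorname{tr}(XKY^\top)$. Under (3), the symmetric form $\langle X,\Theta Y\rangle-\frac{\kappa+1}2\langle X,Y\rangle_K$ has norm at most $\frac{\kappa-1}2$ with respect to $\|\cdot\|_K$. Thus

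$$\langle X,\Theta Y\rangle\ge\tfrac{\kappa+1}2\big(\langle X,Y\rangle_K-\rho\|X\|_K\|Y\|_K\big). \tag{8}$$

The condition $\kappa<\kappa_\alpha$ says that $\rho<\cos\varphi_\alpha$. Apply (8) with $K=\lambda_{\min}(\Theta_t)I$, and use Lemma 1 and $\|\dot Z\|\le\kappa\lambda_{\min}(\Theta_t)\|G\|$. We obtain

$$-\dot V=\langle\nabla V,\Theta_tG\rangle\ge\mu\|\nabla V\|\|\dot Z\|,\qquad\mu=\tfrac12(\cos\varphi_\alpha-\rho)>0. \tag{9}$$

So the trajectory is bounded and $V$ decreases to a limit $V_\infty$. The sublevel sets of $V$ shrink to $\mathcal O$, which gives uniform stability.

**Convergence.** We use the standard Łojasiewicz argument. If $V_\infty$ is reached in finite time, (9) and Lemma 1 show that $Z$ is constant afterwards.

Otherwise we apply Kurdyka's inequality [16]. It states that if a positive $C^1$ function $f$ on a bounded open set is definable in an o-minimal structure, then some positive increasing $C^1$ function $\Psi$ satisfies $\Psi'(f)\|\nabla f\|\ge1$ wherever $f$ is small enough. The function $V$ is definable in the real exponential field, which is o-minimal [17]. Take $f=V-V_\infty$ on the part of a large ball where $f>0$. By (9), $-\frac d{dt}\Psi(f)\ge\mu\|\dot Z\|$ for large $t$. The trajectory thus has finite length and converges.

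It follows that $\int\lambda_{\min}(\Theta_t)\|G\|\,dt<\infty$. Under the assumption of part 2, the limit is therefore an equilibrium. If $V(Z(0))$ is below every non-minimal critical value, the limit lies in $\mathcal O$. Any other equilibrium has points of smaller $V$ arbitrarily close to it. Trajectories from these points converge to a lower critical level, and so move a fixed distance away.

For IsoLoss, $G_{\rm iso}=\nabla U$. Hence (9) holds for $U$ with $\mu=(1-\rho)/2>0$, and the rest is unchanged. $\square$

### A.3 Proof of the stability statement in Theorem 4

On $\mathcal O$, the predictor has condition number $\chi$. The hypothesis is equivalent to $\rho<2\sqrt\chi/(1+\chi)$. This inequality persists for some $\chi'>\chi$, and $\operatorname{cond}P\le\chi'$ on a neighborhood of $\mathcal O$.

Left multiplication by $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_K$ and has the same eigenvalues as $P$. The Kantorovich inequality gives

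$$\langle X,PX\rangle_K\ge\frac{2\sqrt{\chi'}}{1+\chi'}\|X\|_K\|PX\|_K .$$

Since $G=P\nabla U$, (8) shows that $\dot U\le0$ on this neighborhood. Sufficiently low sublevel sets of $U$ lie inside it, so they are forward invariant. They shrink to $\mathcal O$, which proves the claim. $\square$

## B Construction of the examples

Throughout, $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

### B.1 Constant kernels: Theorem 2 and the example in Theorem 4

For $X\in\mathbb R^{2\times2}$, let $o(X)=(X_{12},X_{21})$. Then $o(JX)=(-X_{22},X_{11})$, so $X\mapsto(o(X),o(JX))$ is an isometry onto $\mathbb R^2\oplus\mathbb R^2$.

Given a $2\times2$ matrix $T\succ0$, let $\Theta=T\oplus T$ in these coordinates. This is the kernel of the encoder $Z(\theta)=\Theta^{1/2}\theta$. It has the same condition number as $T$, preserves off-diagonal matrices, and commutes with left multiplication by $J$. For $1>\sigma_1>\sigma_2>0$, put

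$$Z_0=\operatorname{diag}(\sigma_1,\sigma_2),\qquad A=Z_0^{2\alpha}+\delta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad n=(\sigma_1,\sigma_2),\qquad g=(\sigma_1^\beta,\sigma_2^\beta).$$

For small $|\delta|$ we have $0\prec A\prec I$. Both $G(Z_0)$ and $JZ_0$ are off-diagonal, with

$$o(G(Z_0))=-\delta g,\qquad o(JZ_0)=(-\sigma_2,\sigma_1)\perp n. \tag{10}$$

**If $n^\top Tg=0$, there is a periodic solution.** Take $\delta\ne0$. By (10), $\Theta G(Z_0)=\omega JZ_0$ for some $\omega\neq0$. By equivariance, $Z(t)=e^{-\omega tJ}Z_0$ solves (1).

**If $n^\top Tg<0$, then $\mathcal O$ is unstable.** Take $\delta=0$, so that $Z_0\in\mathcal O$. To first order, an off-diagonal perturbation $X$ changes only the off-diagonal entries of $Q$, by $n^\top o(X)$. The linearization of (1) thus preserves off-diagonal matrices, where it reads

$$\dot o=-\frac{\sigma_1^{2\alpha}-\sigma_2^{2\alpha}}{\sigma_1^2-\sigma_2^2}\,Tg\,n^\top o .$$

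The eigenvector $Tg$ has a positive eigenvalue. By the unstable manifold theorem, some nonconstant solution tends to $Z_0$ as $t\to-\infty$. It lies outside $\mathcal O$, because $\mathcal O$ consists of equilibria. So $\mathcal O$ is not Lyapunov stable.

**Proof of Theorem 2.** Choose $\sigma_1=1/2$ and $\sigma_2=e^{-\tau_\alpha}/2$. By (5), $\angle(g,n)=\varphi_\alpha$. Let $F$ be the reflection that sends $g/|g|$ to $-n/|n|$, and put $T=I+\rho F$. Then $\operatorname{cond}T=\kappa$ and

$$n^\top Tg=|n||g|(\cos\varphi_\alpha-\rho).$$

This is zero for $\kappa=\kappa_\alpha$ and negative for $\kappa>\kappa_\alpha$. $\square$

**The example in Theorem 4.** Choose $a_i=\sigma_i^{2\alpha}$ with $a_1/a_2=\chi$, and let $D=\operatorname{diag}(\sqrt{a_2}/\sigma_1,\sqrt{a_1}/\sigma_2)$. Then $Dn=(\sqrt{a_2},\sqrt{a_1})$, and $Dg$ is a positive multiple of $(\sqrt{a_1},\sqrt{a_2})$. The cosine between them is $2\sqrt\chi/(1+\chi)$, which is less than $\rho$ by hypothesis.

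Let $F$ reflect the direction of $Dg$ to that of $-Dn$, and put $T=D(I+\rho F)D$. Then $n^\top Tg<0$, and (3) holds with $K=(1-\rho)\operatorname{diag}(D_{22}^2,D_{11}^2)$. $\square$

### B.2 Collapse: Theorem 3

Put $b=\sqrt{1-\rho^2}$. The hypothesis $\kappa>\kappa_\alpha$ says that $b<\sin\varphi_\alpha$. As in [9], we build the encoder around a curve. We add transverse parameters, which make the kernel well conditioned and the curve attracting.

The field $G$ is locally Lipschitz. Indeed, $ZQ^\alpha$ and $ZQ^{2\alpha}$ are blocks of odd $C^1$ functions of the symmetric matrix $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$.

**Lemma 2** (Realizing a curve). *Let $\gamma:\mathbb R\to\mathbb R^{M\times N}$ be a smooth unit-speed curve for which $G\circ\gamma$ is smooth. Suppose that $\gamma$, $\gamma''$, $(G\circ\gamma)'$ and $1/\|G\circ\gamma\|$ are bounded, and that $\langle\gamma',-G(\gamma)\rangle\ge b_1\|G(\gamma)\|$ for some $b_1>b$.*

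*Then there are $\eta>0$ and a smooth encoder $Z(s,y)$, with parameters $s\in\mathbb R$ and $y\in\mathbb R^{M\times N}$, such that $Z(s,0)=\gamma(s)$. Every trajectory with $\|y(0)\|<\eta$ exists for all $t\geq0$ and satisfies*

$$\operatorname{cond}\Theta_t<\kappa,\qquad s(t)\to\infty,\qquad\|Z(t)-\gamma(s(t))\|\to0 .$$

*Proof.* Let $e(s)=-G(\gamma(s))/\|G(\gamma(s))\|$, and let $\Pi(s)$ be the orthogonal projection onto $e(s)^\perp$. Its derivative is bounded. Choose $\mu>0$ with $\langle\gamma',G(\gamma)\rangle\le-2\mu$. Let $L$ be a Lipschitz constant of $G$ on the unit neighborhood of the curve, and put $\Lambda=3L/\mu$. Define

$$Z(s,y)=\gamma(\tilde s)+\Pi(s)y,\qquad\tilde s=s-\tfrac\Lambda2\|y\|^2 .$$

At $y=0$ the kernel is $I-e\otimes e+\gamma'\otimes\gamma'$. Its extreme eigenvalues are $1\pm\sqrt{1-\langle e,\gamma'\rangle^2}$, and the square root is at most $\sqrt{1-b_1^2}<\rho$. The Jacobian at $(s,y)$ differs from that at $(s,0)$ by $O(\|y\|)$, uniformly in $s$. So $\operatorname{cond}\Theta<\kappa$ on a sufficiently thin tube $\|y\|\le\eta$.

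The parameter dynamics are

$$\dot s=-\langle\gamma'(\tilde s)+\Pi'(s)y,\,G(Z)\rangle,\qquad\dot y=\Lambda\langle\gamma'(\tilde s),G(Z)\rangle\,y-\Pi(s)G(Z).$$

After decreasing $\eta$, both inner products are at most $-\mu$ on the tube, and $\|Z-\gamma(s)\|\le2\|y\|\le1$. Since $\Pi(s)G(\gamma(s))=0$, we have $\|\Pi(s)G(Z)\|\le2L\|y\|$. Therefore

$$\dot s\ge\mu,\qquad\tfrac d{dt}\|y\|^2\le-2L\|y\|^2 .$$

The tube is forward invariant and the vector field is bounded on it. All the claims follow. $\square$

**Proof of Theorem 3.** Take $Z_0$ as in the proof of Theorem 2, and let $A_0=Z_0^{2\alpha}$. For $M=2m$, put $A=A_0^{\oplus m}$ and $\Omega=J^{\oplus m}$. On block-diagonal matrices, $G$ acts block by block. Also $Z_0^{\oplus m}\in\mathcal O$. Fix $b<b_1<b_2<\sin\varphi_\alpha$.

*One block.* Let $R_u=e^{uJ}$. Let $D_u$ be the positive diagonal matrix for which $D_u^{2\alpha}$ is the diagonal part of $R_u^\top A_0R_u$. Put $Y_u=D_uR_u^\top$, so that $Y_0=Z_0$.

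For small $u>0$, the off-diagonal entry of $R_u^\top A_0R_u$ is negative. Apply (10) in the rotated input basis, with $g$ and $n$ formed from $D_u$. It shows that the cosine between $-G(Y_u)$ and $JY_u$ equals $\sin\angle(g,n)$. This tends to $\sin\varphi_\alpha$ as $u\downarrow0$. Fix $u_0$ such that it exceeds $b_2$ for $0<u\le u_0$, and write $Y=Y_{u_0}$.

*Many blocks.* Consider $B=Y^{\oplus j}\oplus vY\oplus0$ with $0\le v\le1$. The cosine between $-G(B)$ and $\Omega B$ is

$$\frac{j\langle-G(Y),JY\rangle+O(1)}{\sqrt{j\|G(Y)\|^2+O(1)}\,\sqrt{j\|Y\|^2+O(1)}},$$

with error terms independent of $j$ and $m$ and uniform in $v$. It exceeds $b_2$ for all $j\ge j_0$, where $j_0\ge1$ depends only on $\alpha$ and $\kappa$. Set $r=2j_0$.

*The curve.* Choose $u_1\in(0,u_0)$ such that $Y_{u_1}^{\oplus m}$ is within $\varepsilon/2$ of $\mathcal O$. Define a smooth path $B(q)$ that is constant for $q\le0$ and for $q\ge1$, as follows. It starts at $Y_{u_1}^{\oplus m}$ and raises $u$ to $u_0$ in all blocks together. It then scales the last $m-j_0$ blocks to zero, one at a time.

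For the scale factors we use the standard cutoffs built from $e^{-1/x}$. All their positive powers are smooth, so $G(B(q))$ is smooth. Along this compact path, $G(B)$ and $\Omega B$ are nonzero, and the cosine between $-G(B)$ and $\Omega B$ exceeds $b_2$.

Now put $\gamma(s)=e^{s\Omega}B(hs)$ with $h>0$. Then

$$\gamma'=e^{s\Omega}(\Omega B+hB'),\qquad G(\gamma)=e^{s\Omega}G(B).$$

For small $h$, the speed is bounded below and the cosine between $\gamma'$ and $-G(\gamma)$ exceeds $b_1$. After reparametrization by arc length, Lemma 2 applies. A small neighborhood of $(s,y)=(0,0)$ is the required open set, since $\gamma(s)$ has rank $r$ for all large $s$. $\square$

### B.3 The two-layer network: Theorem 5

**Dynamics of $Q$.** Let $\Sigma$ be the covariance of a view. Then $Z=W\Sigma^{1/2}$, and the gradient with respect to $W$ is $G\Sigma^{1/2}$. The matrix $W_2^\top W_2-W_1W_1^\top$ is conserved. As in [18], balanced trajectories therefore satisfy

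$$\dot W=-(WW^\top)^{1/2}G\Sigma^{1/2}-G\Sigma^{1/2}H,\qquad H=(W^\top W)^{1/2}.$$

Since $(WW^\top)^{1/2}W=WH$, the right side is $W$ times a continuous matrix. So an invertible $W$ stays invertible. Put $S_k=\Sigma^{1/2}H^kΣ^{1/2}$, so that $Q=S_2$. Then

$$\dot Q=-(F+F^\top),\qquad F=S_3S_2(Q-A)S_0+S_2^2(Q-A)S_1. \tag{11}$$

This is a smooth autonomous equation on positive definite matrices, because $Q$ determines $H$.

For symmetric $K$, the map $X\mapsto LXK+KXL^\top$ on symmetric matrices has trace $\operatorname{tr}L\operatorname{tr}K+\operatorname{tr}(LK)$. The divergence of (11) at $Q=A$ is thus $-\Delta$, where

$$\Delta=\operatorname{tr}(S_3S_2)\operatorname{tr}S_0+\operatorname{tr}(S_3S_2S_0)+\operatorname{tr}(S_2^2)\operatorname{tr}S_1+\operatorname{tr}(S_2^2S_1).$$

**Choice of data.** For large $\omega$, take

$$\Gamma=\begin{pmatrix}1&-\frac18&\frac12\\-\frac18&1&\frac12\\\frac12&\frac12&1\end{pmatrix}\succ0,\qquad\Sigma=D\Gamma D,\qquad D^2=\operatorname{diag}(\omega^{-8},\omega^{-3},1),\qquad H=\operatorname{diag}(\omega^4,\omega^2,1).$$

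Let $e_i$ be the normalized columns of $\Sigma^{1/2}$. Then $\langle e_i,e_j\rangle=\Gamma_{ij}$ and $S_k=\sum_iH_{ii}^kD_{ii}^2\,e_ie_i^\top$. Up to errors $O(1/\omega)$,

$$\omega^{-4}S_3=e_1e_1^\top,\qquad\omega^{-1}S_2=e_2e_2^\top,\qquad S_1=e_3e_3^\top,\qquad S_0=e_3e_3^\top .$$

Consequently

$$\Delta=\omega^5(\Gamma_{12}^2+\Gamma_{12}\Gamma_{23}\Gamma_{31})+O(\omega^4)=-\tfrac1{64}\omega^5+O(\omega^4).$$

Fix $\omega$ with $\Delta<0$. Since $\Delta$ is homogeneous of degree five in $H$, we may rescale $H$ so that $A:=S_2\prec I$. Take data $\mathcal N(0,\Sigma^{1/2}A\Sigma^{1/2})$ and augmentation noise $\mathcal N(0,\Sigma^{1/2}(I-A)\Sigma^{1/2})$.

**Almost no trajectory converges.** On a small closed ball around $A$, the divergence of (11) is at least some $d>0$. The points whose forward orbits stay in this ball form a compact, forward invariant set. By Liouville's formula, the time-$t$ flow multiplies its volume by at least $e^{dt}$. Its volume is therefore zero.

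Every trajectory with $Q(t)\to A$ lies in this set at some integer time. So the initial values $Q(0)$ of such trajectories form a null set. The corresponding $W(0)$ also form a null set, since $W\mapsto Q$ is a submersion on invertible matrices.

Here $\mathcal O=\{Z:Q=A\}$. Moreover, an invertible limit of $W(t)$ would be an equilibrium with a positive definite kernel, which forces $G=0$ and hence $Q=A$. This proves the claims about $\mathcal L^{\rm euc}$.

Under IsoLoss, $U$ is nonincreasing, so a trajectory that starts near $\mathcal O$ stays near it. There $W$ is invertible, and the eigenvalues of the kernel are bounded above and away from zero. Theorem 1 applies. $\square$

### B.4 The cosine losses: Theorem 6

Let $x=\Sigma^{1/2}y$, where $\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ and $\mathbb E[yy^\top]=I$. We choose the three values of $y$ below. For $Z=W\Sigma^{1/2}$, the kernel is $X\mapsto X\Sigma$, which has condition number $\kappa$. The dynamics are

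$$\dot Z=\mathbb E[P^\iota\zeta(Zy)\,y^\top]\,\Sigma,$$

with $\iota=1$ for $\mathcal L^{\cos}$ and $\iota=0$ for $\mathcal L^{\cos}_{\rm iso}$.

As long as the loss is defined, the right side is $Z$ times a continuous matrix, so invertibility is preserved. By equivariance, $Q$ obeys a closed equation, which is smooth and homogeneous on positive definite matrices. Write

$$\frac{2Q}{\operatorname{tr}Q}=I+[\xi],\qquad[\xi]=\begin{pmatrix}\xi_1&\xi_2\\\xi_2&-\xi_1\end{pmatrix}.$$

After a positive change of time, $\xi$ obeys a smooth autonomous equation on the open unit disk. Equal eigenvalues correspond to its equilibrium $\xi=0$.

**Linearization.** Take $Z=(I+[\xi])^{1/2}$. Put $u=y/|y|=(\cos\vartheta,\sin\vartheta)$ and $\nu=(-\sin2\vartheta,\cos2\vartheta)$. For either loss, to first order in $\xi$,

$$P^\iota\zeta(Zy)\,y^\top=-\alpha\big((Ju)^\top[\xi]u\big)\,Juu^\top=-\tfrac\alpha2\langle\nu,\xi\rangle\,([\nu]+J).$$

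Multiply by $\Sigma$, add the transpose, and take the traceless part. This gives

$$\dot\xi=-\alpha\,\mathbb E\left[\begin{pmatrix}\nu_1-\rho\\\nu_2\end{pmatrix}\nu^\top\right]\xi. \tag{12}$$

**Choice of data.** Let $q=\rho^2/10$. Choose the three directions so that $\nu=(-1,0)$ with probability $q$, and $\nu=(\rho/2,\pm\sqrt{1-\rho^2/4})$ with probability $(1-q)/2$ each. The origin is interior to the triangle spanned by these three vectors. We can therefore choose positive lengths with $\mathbb E[|y|^2\nu]=0$ and $\mathbb E|y|^2=2$, which is equivalent to $\mathbb E[yy^\top]=I$.

By symmetry, the expectation in (12) is diagonal. Its entries are

$$-\tfrac14(1-q)\rho^2+q(1+\rho)\le-\tfrac9{40}\rho^2+\tfrac15\rho^2<0\qquad\text{and}\qquad\mathbb E[\nu_2^2]>0 .$$

So $\xi=0$ is a hyperbolic saddle, and its stable set is a curve. The map $W\mapsto\xi$ is a submersion on invertible matrices, so the preimage of this curve is a null set. $\square$
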